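# SHARP DUAL ESTIMATES FOR SQUARE-ROOT STABLE KARUSH–KUHN–TUCKER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that the primal solution of a canonically perturbed Karush–Kuhn–Tucker system is square-root stable. We ask how much better the distance to the set of Lagrange multipliers can behave. For a strictly complementary multiplier of an optimization problem satisfying Izmailov's two conditions for square-root stability, we prove that there is a gap: either this distance admits a Lipschitz estimate, or its worst case is exactly of square-root order. The same alternative holds for every smooth function vanishing on the unperturbed solutions, and a kernel inclusion at nearby multipliers decides between the two cases. If we drop strict complementarity, or symmetry, or the second of the two conditions, then every rational number between 1/2 and 1 occurs as the sharp dual exponent. For convex programs, the primal square-root estimate always implies the dual Lipschitz estimate. We also give a counterexample to a previously proposed sufficient condition for the latter.

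**Key words:** Karush–Kuhn–Tucker system, critical multiplier, Hölder stability, dual estimate, symmetric matrix pencil.

**AMS subject classifications.** 90C31, 15A22

## 1 Introduction

Let $\Phi:\mathbf R^n\to\mathbf R^n$ be of class $C^2$, and let $F:\mathbf R^n\to\mathbf R^l$ and $G:\mathbf R^n\to\mathbf R^m$ be of class $C^3$. Our object is the canonically perturbed *Karush–Kuhn–Tucker* (KKT) *system*

$$\Psi(x,\pi)=a,\quad F(x)=b,\quad \mu\ge0,\quad G(x)\le c,\quad \langle\mu,G(x)-c\rangle=0, \tag{1.1}$$

where $\pi=(\lambda,\mu)$ is the dual variable, $\sigma=(a,b,c)$ is the parameter, and

$$\Psi(x,\pi)=\Phi(x)+F'(x)^{\rm T}\lambda+G'(x)^{\rm T}\mu .$$

The case $\Phi=f'$ corresponds to minimizing $f(x)-\langle a,x\rangle$ subject to $F(x)=b$, $G(x)\le c$. Upper estimates for (1.1) carry over to any smooth parameterization of the data, since its effect can be absorbed into $\sigma$.

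Fix a solution $(\bar x,\bar\pi)$ for $\sigma=0$, and let $\mathcal M$ be the set of all multipliers associated with $\bar x$. Put

$$A=\{i\mid G_i(\bar x)=0\},\quad N=\{i\mid G_i(\bar x)<0\},\quad A_+=\{i\mid\bar\mu_i>0\},\quad A_0=A\setminus A_+ .$$

*Strict complementarity* means that $A_0=\emptyset$. Furthermore, put

$$\tilde F=(F,G_A),\quad J=\tilde F'(\bar x),\quad H(\pi)=\frac{\partial\Psi}{\partial x}(\bar x,\pi),\quad Q(\pi)=\{\xi\in\ker J\mid H(\pi)\xi\in\operatorname{im}J^{\rm T}\}.$$

A strictly complementary multiplier $\pi$ is *critical* if $Q(\pi)\ne\{0\}$. Vector norms are Euclidean, matrix norms are the induced ones, and $\dagger$ denotes the pseudoinverse.

We say that an estimate holds *locally* if it holds, with one constant, for all small $\sigma$ and all solutions of (1.1) in a fixed neighborhood of $(\bar x,\bar\pi)$. Such solutions have $\mu_A\ge0$ and $\mu_N=0$. Hence Hoffman's lemma [1, Theorem 2.200] gives

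$$\operatorname{dist}(\pi,\mathcal M)\asymp\|\Psi(\bar x,\pi)\|, \tag{1.2}$$

where $\asymp$ means that each side is bounded by a constant multiple of the other.

Izmailov [6, Theorem 3.3] gave two conditions which together imply that, locally,

$$\|x-\bar x\|+\operatorname{dist}(\pi,\mathcal M)=O(\|\sigma\|^{1/2}). \tag{1.3}$$

When $A_0=\emptyset$, they read as follows.

**(R1)** If $J\xi=0$, $H(\bar\pi)\xi+J^{\rm T}\eta=0$, and there exist $x$, $y$ with
$$\tfrac12\tfrac{\partial^2\Psi}{\partial x^2}(\bar x,\bar\pi)[\xi,\xi]+(\tilde F''(\bar x)[\xi])^{\rm T}\eta+H(\bar\pi)x+J^{\rm T}y=0,\qquad \tfrac12\tilde F''(\bar x)[\xi,\xi]+Jx=0,$$
then $\xi=0$.

**(R2)** If $\xi\in Q(\bar\pi)$, $\eta\in\ker J^{\rm T}$, and
$$\tilde F''(\bar x)[\xi,\xi]\in\operatorname{im}J,\qquad(\tilde F''(\bar x)[\xi])^{\rm T}\eta\in H(\bar\pi)(\ker J)+\operatorname{im}J^{\rm T},$$
then $\xi=0$ or $\eta=0$.

At a critical multiplier the primal part of (1.3) is sharp. The dual part need not be: Examples 3.2–3.4 of [6] satisfy

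$$\operatorname{dist}(\pi,\mathcal M)=O(\|\sigma\|). \tag{1.4}$$

Remark 3.2 of [6] asserts, with a hint at the proof, that a strengthening of the two conditions guarantees (1.4). (We refer throughout to the preprint of January 10, 2008.) The following condition, which does not require strict complementarity, is stronger still.

**(R0)** If $\xi$ and $x$ satisfy
$$F'(\bar x)\xi=0,\quad G'_{A_+}(\bar x)\xi=0,\quad G'_{A_0}(\bar x)\xi\le0,$$
and the vector $Jx+\frac12\tilde F''(\bar x)[\xi,\xi]$ is zero in the components of $F$ and $G_{A_+}$ and nonpositive in those of $G_{A_0}$, then $\xi=0$.

These relations are part of each test system in Theorem 3.3 and Remark 3.2 of [6]. Thus (R0) implies the hypotheses of both. Example 2.1 below shows that even (R0) does not imply (1.4).

This leaves open how far the dual part of (1.3) can be improved. In Section 2 we show that, *for optimization problems with strict complementarity, under (R1) and (R2), any improvement of its order already forces the Lipschitz estimate*, and we characterize when this happens. In Section 3 we show that all intermediate rational exponents appear when strict complementarity, symmetry, or (R2) is removed.

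The joint primal-dual Lipschitz estimate is well understood and is characterized by noncriticality; see [5], [6, Theorem 2.3], and the extensions in [7, 11]. Separate primal and dual Lipschitzian error bounds for convex composite problems are compared in [10]. Beyond the Lipschitz case, [8] studies persistence of critical solutions, [4] gives Hölder estimates for primal solutions, and [9] gives dimension-dependent exponents for polynomial systems. We know of no earlier characterization of (1.4) at critical multipliers, and of no earlier gap theorem for the dual exponent.

## 2 Lipschitz and Square-Root Stability

Suppose that $A_0=\emptyset$. Locally, (1.1) then reduces to $\Psi(x,\pi)=a$, $\tilde F(x)=(b,c_A)$, $\mu_N=0$. We omit $\mu_N$ and regard $\pi$ as an element of $\mathbf R^{l+|A|}$. Near $\bar\pi$, the set $\mathcal M$ coincides with $\bar\pi+\ker J^{\rm T}$.

Let $\varphi(x,\pi)$ be any $C^2$ mapping into a Euclidean space that vanishes on $\{\bar x\}\times\mathcal M$. Its worst-case sensitivity is

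$$E(\varepsilon,\rho)=\sup\left\{\|\varphi(x,\pi)\|\ \middle|\ \begin{array}{l}(x,\pi)\text{ solves (1.1) for some }\sigma\text{ with }\|\sigma\|\le\rho,\\ \|x-\bar x\|<\varepsilon,\ \|\pi-\bar\pi\|<\varepsilon\end{array}\right\}.$$

We compare it with a quantity to which only critical multipliers contribute. Put

$$\Lambda(\pi)=\frac{\partial\varphi}{\partial x}(\bar x,\pi)-\frac{\partial\varphi}{\partial\pi}(\bar x,\pi)(J^{\rm T})^\dagger H(\pi),$$

$$\Omega(\varepsilon)=\sup\{\|\Lambda(\pi)\xi\|\mid \pi\in\mathcal M,\ \|\pi-\bar\pi\|<\varepsilon,\ \xi\in Q(\pi),\ \|\xi\|\le1\}.$$

**Theorem 2.1** *Let $A_0=\emptyset$, let $\Phi'(\bar x)$ be symmetric, and let* (R1) *and* (R2) *hold.*

*Then there exist $\bar\varepsilon,\gamma,\Gamma>0$ such that, for each $\varepsilon\in(0,\bar\varepsilon]$ and all $\rho>0$ small enough (depending on $\varepsilon$),*

$$\gamma\,\Omega(\varepsilon)\rho^{1/2}\le E(\varepsilon,\rho)\le\Gamma\left(\rho+\Omega(2\varepsilon)\rho^{1/2}\right). \tag{2.1}$$

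*In particular, either $\|\varphi(x,\pi)\|=O(\|\sigma\|)$ locally, or $E(\varepsilon,\rho)\asymp\rho^{1/2}$ as $\rho\to0$ for each $\varepsilon\in(0,\bar\varepsilon]$.*

Take $\varphi(x,\pi)=\Psi(\bar x,\pi)$. Then $\Lambda(\pi)\xi=-H(\pi)\xi$ for $\xi\in Q(\pi)$, and (1.2) yields the following.

**Corollary 2.1** *Under the assumptions of Theorem* 2.1*, the following are equivalent.*

*(a) Estimate* (1.4) *holds locally.*

*(b) $\operatorname{dist}(\pi,\mathcal M)=o(\|\sigma\|^{1/2})$ as $\sigma\to0$, uniformly over the solutions of* (1.1) *in some neighborhood of $(\bar x,\bar\pi)$.*

*(c) For all $\pi\in\mathcal M$ close enough to $\bar\pi$,*
$$Q(\pi)\subset\ker H(\pi). \tag{2.2}$$

Similarly, taking $\varphi=x_i-\bar x_i$ shows that each primal coordinate is either Lipschitz stable or has worst case exactly of square-root order.

The main difficulty is the upper bound in (2.1). We must pass from information on the exact kernels of a family of matrices to a linear estimate on approximate kernel vectors. The rank may vary, and the set of singular matrices need not be smooth. For polynomial matrices, kernel inclusion is described algebraically by the real Nullstellensatz of [2], but in general it gives no linear estimate: consider the scalars $z^2$ and $z$.

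For a symmetric matrix $S$, a vector $s$ and $\omega\ge0$, call the pair $(S,s)$ *$\omega$-consistent* if $|\langle s,v\rangle|\le\omega\|v\|$ for all $v\in\ker S$. Let $\kappa(S,s,\omega)\in[0,+\infty]$ be the infimum of those $K\ge0$ for which

$$|\langle s,u\rangle|\le K(\|Su\|+\omega\|u\|)\quad\forall u .$$

This number does not change when $S$, $s$ and $\omega$ are multiplied by the same positive factor.

Call a $C^1$ family $S(z)$ of symmetric matrices *anisotropic at $\bar z$* if, for each $v\in\ker S(\bar z)\setminus\{0\}$, the function $z\mapsto\langle S(z)v,v\rangle$ has nonzero gradient at $\bar z$. We begin with affine families.

**Lemma 2.1** *Let $S(z)=S_0+B(z)$, $z\in\mathbf R^r$, where $B(z)=\sum_j z_jB_j$ and all the matrices are symmetric. Suppose that $\mathcal B(u)=(\langle B_ju,u\rangle)_{j=1}^r\neq0$ for all $u\ne0$. Let $s$ be a vector such that $\kappa(S(\cdot),s,0)$ is locally bounded on $\mathbf R^r$.*

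*Then $s=0$.*

**Proof.** Suppose that $\|s\|=1$. Choose $\alpha>0$ with $\|\mathcal B(u)\|\ge\alpha\|u\|^2$ for all $u$. Since $s\perp\ker S(z)$, the vector $w(z)=S(z)^\dagger s$ solves $S(z)w=s$. Taking $u=S(z)^\dagger w(z)$ in the definition of $\kappa$ shows that $w(\cdot)$ is locally bounded.

If $S(z)w=s$ and $S(z')w'=s$, then by symmetry

$$\langle s,w'\rangle-\langle s,w\rangle=-\langle B(z'-z)w,w'\rangle. \tag{2.3}$$

Hence $g(z)=\langle s,w\rangle$ does not depend on the choice of the solution $w$, and $g$ is continuous.

Fix $z$. Let $w$ minimize the coercive function $\|\mathcal B(\cdot)\|^2$ over the solutions of $S(z)w=s$, and put $h=\mathcal B(w)\ne0$. The first-order optimality condition says that $B(h)w\perp\ker S(z)$. As $t\to0$, all limit points of $w(z+th)$ lie in $w+\ker S(z)$. Therefore (2.3) gives the two-sided limit

$$\lim_{t\to0}\frac{g(z+th)-g(z)}t=-\langle B(h)w,w\rangle=-\|h\|^2 .$$

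In particular, $g$ is not identically zero. Moreover, at every $z$ it has a two-sided derivative along some unit vector, of absolute value

$$\|h\|\ge\alpha\|w\|^2\ge\alpha g(z)^2.$$

The function $1/|g(z)|+\alpha\|z\|/2$ is proper, lower semicontinuous and coercive, so it has a minimizer. At that point, the first term decreases along some unit vector at a rate of at least $\alpha$, while the second increases at a rate of at most $\alpha/2$. This is a contradiction. ■

We shall use the Schur complement in the following form. For a symmetric block matrix $S$ with $S_{22}$ invertible, put

$$Y=\begin{pmatrix}I\\-S_{22}^{-1}S_{21}\end{pmatrix},\qquad\hat S=S_{11}-S_{21}^{\rm T}S_{22}^{-1}S_{21},\qquad\hat s=Y^{\rm T}s,$$

and suppose that $\|Y\|\le2$. Since $SYv=(\hat Sv,0)$, the $\omega$-consistency of $(S,s)$ implies the $2\omega$-consistency of $(\hat S,\hat s)$. For $u=(u^1,u^2)$ we have $\hat Su^1=Y^{\rm T}Su$ and $u=Yu^1+(0,S_{22}^{-1}(Su)^2)$, where superscripts denote blocks. Hence

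$$\kappa(S,s,\omega)\le2\kappa(\hat S,\hat s,2\omega)+\|s\|\,\|S_{22}^{-1}\|. \tag{2.4}$$

For a family $S(z)$, we take the blocks corresponding to $\ker S(\bar z)$ and its orthogonal complement. Then $S_{11}(\bar z)=0$ and $S_{21}(\bar z)=0$. The construction therefore applies to all symmetric matrices near $S(\bar z)$, and

$$\hat S(\bar z)=0,\qquad\hat S'(\bar z)=S_{11}'(\bar z). \tag{2.5}$$

The next lemma is stated for sequences of families so that it can be applied to its own rescalings. The centers of rescaling are chosen by the familiar penalization argument of Ekeland [3].

**Lemma 2.2** *Let $U\subset\mathbf R^r$ be an open ball centered at $\bar z$. Suppose that:*

*(i) $S_k$ and $S$ are $C^1$ families of symmetric matrices, $S_k\to S$ and $S_k'\to S'$ uniformly on $U$, and $S$ is anisotropic at $\bar z$.*

*(ii) The vector functions $s_k$ are uniformly bounded on $U$ and have a common Lipschitz constant.*

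*(iii) The pair $(S_k(z),s_k(z))$ is $\omega_k$-consistent for all $z\in U$ and all $k$.*

*Then $\kappa(S_k(z),s_k(z),\omega_k)$ is bounded uniformly for $z$ near $\bar z$ and $k$ large enough.*

**Proof.** We use induction on $d=\dim\ker S(\bar z)$. The case $d=0$ is evident. Let $d\ge1$. By (2.4) and (2.5), after shrinking $U$ we may assume that the matrices are $d\times d$ and that $S(\bar z)=0$. Then $B=S'(\bar z)$ satisfies the assumption on $\mathcal B$ in Lemma 2.1. In particular, every symmetric family $S_0+B(\cdot)$ is anisotropic at every point.

If the assertion fails, then along a subsequence there exist $z^k\to\bar z$ such that

$$\kappa_k=\kappa(S_k(z^k),s_k(z^k),\omega_k)\to\infty.$$

Put $e_k=\|S_k(z^k)\|\to0$ and $\gamma_k=\|s_k(z^k)\|$. We first prove that

$$\gamma_k=O(e_k+\omega_k). \tag{2.6}$$

Otherwise, we may suppose that $\gamma_k>0$ and $e_k+\omega_k=o(\gamma_k)$. By (iii), $e_k>0$ for large $k$. Put $\varepsilon_k=(e_k/\gamma_k)^{1/2}\to0$. Let $\tilde z^k$ minimize $\|S_k(z)\|+\varepsilon_k\|z-z^k\|$ over a fixed closed ball in $U$ centered at $\bar z$, and put $t_k=\|S_k(\tilde z^k)\|$. Then, for all $z$ in that ball,

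$$t_k\le e_k,\qquad\|\tilde z^k-z^k\|\le\varepsilon_k\gamma_k,\qquad\|S_k(z)\|\ge t_k-\varepsilon_k\|z-\tilde z^k\|. \tag{2.7}$$

By (ii), $\tilde z^k\to\bar z$ and $\|s_k(\tilde z^k)\|/\gamma_k\to1$. Hence (iii) gives $t_k>0$ for large $k$. Define

$$\tilde S_k(y)=\frac{S_k(\tilde z^k+t_ky)}{t_k},\qquad\tilde s_k(y)=\frac{s_k(\tilde z^k+t_ky)}{\gamma_k}.$$

These pairs are $(\omega_k/\gamma_k)$-consistent, and $\omega_k/\gamma_k\to0$. Along a subsequence, $\tilde S_k$ converges with its derivative, uniformly on bounded sets, to an affine family $\tilde S=S_0+B(\cdot)$. The Lipschitz constants of $\tilde s_k$ are $O(t_k/\gamma_k)\to0$, so we may also suppose that $\tilde s_k$ converges to a constant unit vector $s$.

By (2.7), $\|\tilde S(y)\|\ge1$, and hence $\dim\ker\tilde S(y)<d$, for every $y\in\mathbf R^r$. Thus the induction hypothesis applies at every $y$. Letting $k\to\infty$ in the resulting inequalities shows that $\kappa(\tilde S(\cdot),s,0)$ is locally bounded on $\mathbf R^r$. This contradicts Lemma 2.1 and proves (2.6).

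By (2.6), $\kappa_k$ is bounded over the indices with $e_k\le\omega_k$. Hence $e_k>\omega_k$ for large $k$, and $\gamma_k=O(e_k)$. On the unit ball, consider

$$S_k(z^k+e_ky)/e_k,\qquad s_k(z^k+e_ky)/e_k,\qquad\omega_k/e_k .$$

Along a subsequence these data satisfy (i)–(iii), with a limit family $S_0+B(\cdot)$ such that $\|S_0\|=1$. The induction hypothesis at $y=0$ and the scale invariance of $\kappa$ show that $\kappa_k$ is bounded along this subsequence, which is a contradiction. ■

One more rescaling weakens anisotropy to the condition that corresponds to (R2).

**Proposition 2.1** *Let $S$ be a $C^1$ family of symmetric matrices and $s$ a Lipschitz vector function, both defined near $0\in\mathbf R^r$. Suppose that there are no $v\in\ker S(0)\setminus\{0\}$ and $h\ne0$ such that the gradient of $\langle S(\cdot)v,v\rangle$ at $0$ vanishes and $(S'(0)h)v\in\operatorname{im}S(0)$. Put*

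$$\omega(z)=\sup\{|\langle s(z'),v\rangle|\mid\|z'\|\le2\|z\|,\ v\in\ker S(z'),\ \|v\|\le1\}.$$

*Then $\kappa(S(z),s(z),\omega(z))$ is bounded for $z$ near $0$.*

**Proof.** We may assume that $S(0)$ is singular. Suppose that the quantity in question tends to infinity along $z^k\to0$. Put $t_k=\|z^k\|$ and $\omega_k=\omega(z^k)$. By (2.4),

$$\hat\kappa_k=\kappa(\hat S(z^k),\hat s(z^k),2\omega_k)\to\infty.$$

The pair $(\hat S(z),\hat s(z))$ is $2\omega_k$-consistent for $\|z\|\le2t_k$. Since $\hat S(0)=0$, we have $\|\hat s(0)\|\le2\omega_k$, and so $\|\hat s(z)\|=O(\omega_k+t_k)$ for these $z$. It follows that $\hat\kappa_k$ is bounded over the indices with $t_k\le\omega_k$. We may thus suppose that $t_k>\omega_k$ and $z^k/t_k\to h\neq0$.

On the unit ball, the families $\hat S(z^k+t_ky)/t_k$ converge with their derivatives to $S_{11}'(0)(h+y)$. The kernel of $S_{11}'(0)h$ consists of those $v\in\ker S(0)$ for which $(S'(0)h)v\in\operatorname{im}S(0)$. Hence the limit family is anisotropic at $y=0$. Lemma 2.2, applied with $\hat s(z^k+t_ky)/t_k$ and $2\omega_k/t_k$, shows that $\hat\kappa_k$ is bounded, which is a contradiction. ■

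**Proof of Theorem 2.1.** We may assume that $\bar x=0$. Let $(x,\pi)$ be a solution of (1.1) as in the definition of $E$, and put $\delta=\|\sigma\|+\|x\|^2$. Write

$$\pi=\pi^0+\nu,\qquad\pi^0=\bar\pi+z,\qquad z\in\ker J^{\rm T},\quad\nu\in\operatorname{im}J .$$

Then $\pi^0\in\mathcal M$ and $\|z\|<\varepsilon$. Let the columns of $Z$ form an orthonormal basis of $\ker J$, and put $u=Z^{\rm T}x$.

Since $\tilde F(x)=O(\|\sigma\|)$, we have $Jx=O(\delta)$, and hence $x=Zu+O(\delta)$. The equation $\Psi(x,\pi)=a$ gives $J^{\rm T}\nu+H(\pi)x=O(\delta)$. Thus $\nu=O(\|x\|+\|\sigma\|)$, and therefore

$$J^{\rm T}\nu+H(\pi^0)Zu=O(\delta).$$

Define the symmetric family $S(z)=Z^{\rm T}H(\bar\pi+z)Z$ on $\ker J^{\rm T}$. Multiplying the last relation by $Z^{\rm T}$ and by $(J^{\rm T})^\dagger$, we obtain

$$S(z)u=O(\delta),\qquad\nu=-(J^{\rm T})^\dagger H(\pi^0)Zu+O(\delta). \tag{2.8}$$

Expanding $\varphi$ at its zero $(\bar x,\pi^0)$ now gives

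$$\varphi(x,\pi)=\Lambda(\bar\pi+z)Zu+O(\delta). \tag{2.9}$$

Note that $Z(\ker S(z))=Q(\bar\pi+z)$. For $\xi=Zv$, the gradient of $\langle S(\cdot)v,v\rangle$ vanishes if and only if $\tilde F''(\bar x)[\xi,\xi]\in\operatorname{im}J$. Moreover, $(S'(0)h)v=Z^{\rm T}(\tilde F''(\bar x)[\xi])^{\rm T}h$ lies in $\operatorname{im}S(0)$ if and only if

$$(\tilde F''(\bar x)[\xi])^{\rm T}h\in H(\bar\pi)(\ker J)+\operatorname{im}J^{\rm T}.$$

Thus (R2) is exactly the assumption of Proposition 2.1. Applying that proposition to each row of $\Lambda(\bar\pi+z)Z$, we obtain from (2.8) and (2.9) that

$$\|\varphi(x,\pi)\|=O\left(\|\sigma\|+\|x\|^2+\Omega(2\varepsilon)\|x\|\right),$$

with a constant independent of small $\varepsilon$. Together with (1.3), this proves the upper bound.

For the lower bound, suppose that $\Omega(\varepsilon)>0$. Choose $\pi\in\mathcal M$ with $\|\pi-\bar\pi\|<\varepsilon$ and a unit vector $\xi\in Q(\pi)$ such that $\|\Lambda(\pi)\xi\|\ge\Omega(\varepsilon)/2$. Put $\eta=-(J^{\rm T})^\dagger H(\pi)\xi$. Then $J\xi=0$ and $H(\pi)\xi+J^{\rm T}\eta=0$.

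For small $t>0$, the point $(t\xi,\pi+t\eta)$ solves (1.1) if we take $c_N=0$ and let $a$ and $(b,c_A)$ be the values of $\Psi$ and $\tilde F$ at this point. We have $\|\sigma\|\le Lt^2$, with $L>0$ independent of $\varepsilon$, $\pi$ and $\xi$. For small $t$,

$$\|\varphi(t\xi,\pi+t\eta)\|=t\|\Lambda(\pi)\xi\|+O(t^2)\ge t\,\Omega(\varepsilon)/4 .$$

Taking $t=(\rho/L)^{1/2}$ proves (2.1). The two cases in the last assertion correspond to whether or not $\Omega(\varepsilon)=0$ for some $\varepsilon>0$. ■

For convex programs satisfying (1.3), only the Lipschitz case occurs, and neither strict complementarity nor a constraint qualification is needed. The linear algebra used to show this is the known boundedness of scaled projections [12, 13]; we include the short argument.

**Theorem 2.2** *Let $\Phi=f'$, let $f$ and all $G_i$ be convex, and let $F$ be affine.*

*Then, for any $\bar\pi\in\mathcal M$, the estimate $\operatorname{dist}(\pi,\mathcal M)=O(\|\sigma\|+\|x-\bar x\|^2)$ holds locally. In particular,* (1.3) *implies* (1.4).

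**Proof.** Let $\bar x=0$ and $\delta=\|\sigma\|+\|x\|^2$. For a solution near $(\bar x,\bar\pi)$, the set $I=\{i\mid\mu_i>0\}$ satisfies $A_+\subset I\subset A$. There are finitely many such sets, so we may fix $I$. Put $J_I=(F,G_I)'(\bar x)$, and let the columns of $Z$ form an orthonormal basis of $\ker J_I$. As above, $x=Zu+O(\delta)$ with $u=Z^{\rm T}x$, and

$$\Psi(\bar x,\pi)=-H(\pi)Zu+O(\delta). \tag{2.10}$$

The left-hand side belongs to $\operatorname{im}J_I^{\rm T}$, so $Z^{\rm T}H(\pi)Zu=O(\delta)$.

Factoring the positive semidefinite Hessians of $f$ and the $G_i$, write $H(\pi)=W^{\rm T}DW$, where $W$ is fixed and $D=D(\mu)$ is diagonal and nonnegative. Put $v=WZu$. The vector $Dv$ belongs to the closed cone

$$K_v=\{y\mid y_jv_j\ge0\text{ for all }j,\ \ y_j=0\text{ whenever }v_j=0\}.$$

If $y\in K_v$ and $Z^{\rm T}W^{\rm T}y=0$, then $\langle y,v\rangle=0$, and hence $y=0$. By compactness, $\|y\|=O(\|Z^{\rm T}W^{\rm T}y\|)$ on $K_v$. Only finitely many cones $K_v$ occur, so $Dv=O(\delta)$. It remains to use (2.10) and (1.2). ■

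Corollary 2.1 confirms (1.4) at the critical strictly complementary multipliers of [6, Examples 3.2 and 3.3]: these are isolated critical multipliers at which $H$ vanishes. Theorem 2.2 covers [6, Example 3.4]. However, adding one bilinear term to the objective of [6, Example 3.3] destroys (2.2) without affecting (R0).

**Example 2.1** For $t\ge0$, consider the problem

$$\text{minimize }-x_1(1+x_2)\quad\text{subject to}\quad x_1-x_2^2\le-t,\quad x_1+x_2^2\le t .$$

For $t=0$, the point $\bar x=0$ is a strict local minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ), and $\mathcal M=\{\mu\ge0\mid\mu_1+\mu_2=1\}$. Take $\bar\mu=(1/2,1/2)$. The relations in (R0) are $\xi_1=0$ and $x_1\pm\xi_2^2=0$, so (R0) holds.

The feasible set is given by $x_1\le-|x_2^2-t|$. For $0<t<1$, the minimizers in the strip $|x_2|<1$ are therefore $(0,\pm\sqrt t)$. Each has a unique multiplier, namely $\mu=(1\pm\sqrt t)\bar\mu$, and $\operatorname{dist}(\mu,\mathcal M)=\sqrt{t/2}$. Thus the assertion of [6, Remark 3.2] fails, even along local minimizers.

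## 3 Intermediate Hölder Stability

The proof of Theorem 2.1 uses symmetry in (2.3), strict complementarity to move the multiplier in all directions of $\ker J^{\rm T}$, and (R2) to obtain anisotropy. We now show that each of these assumptions is needed.

**Theorem 3.1** *Let $\beta\in(1/2,1)$ be rational. Consider the following three classes of KKT systems with a distinguished solution $(\bar x,\bar\pi)$.*

*(a) Optimization problems with quadratic objective and constraints, for which $\bar x$ is a strict local minimizer,* (R0) *holds, and $|A_0|=1$.*

*(b) Systems with affine $\Phi$ and quadratic constraints, for which* (R0) *holds and $A_0=\emptyset$.*

*(c) Optimization problems with cubic objective and quadratic constraints, for which* (R1) *holds and $A_0=\emptyset$.*

*Each class contains a system satisfying MFCQ, estimate* (1.3)*, and inclusion* (2.2) *at all multipliers near $\bar\pi$, for which*

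$$\operatorname{dist}(\pi,\mathcal M)=O(\|\sigma\|^\beta) \tag{3.1}$$

*holds locally and is sharp: $\operatorname{dist}(\pi,\mathcal M)\asymp\|\sigma\|^\beta$ along a curve of solutions tending to $(\bar x,\bar\pi)$, with $0\ne\sigma\to0$.*

**Proof.** Write $\beta=(p+q)/(2q)$, where $q$ is even and $1\le p<q$. Let $e^1,\dots,e^q$ be the standard basis of $\mathbf R^q$. Define the shift $V$ and the reversal $R$ on $\mathbf R^q$ by

$$(Vu)_j=u_{j+1},\qquad(Ru)_j=u_{q+1-j},$$

with $u_{q+1}=0$. The matrix $RV$ annihilates $e^1$ and reverses the coordinates $2,\dots,q$, so it is symmetric. Put

$$T(\tau)=\tau R-RV,\qquad w(\tau)=(1,\tau,\dots,\tau^{q-1}).$$

Then $T(\tau)w(\tau)=\tau^qe^1$.

We first derive an estimate common to the three cases. Let $|\tau|$ and $\theta\ge0$ be small, and let $\Delta=\|(T(\tau)+\theta I)u\|$. Write $u=u_1w(\tau)+u'$, so that $u'_1=0$ and

$$(T(\tau)+\theta I)u=u_1(\tau^qe^1+\theta w(\tau))+(T(\tau)+\theta I)u'.$$

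The lower right block of order $q-1$ of $T(\tau)+\theta I$ has a uniformly bounded inverse. Hence the last $q-1$ rows give $\|u'\|=O(\Delta+|u_1|\theta|\tau|)$. The first row gives $|u_1(\tau^q+\theta)+\tau u'_q|\le\Delta$. Since $\tau^q\ge0$ and $\theta\ge0$, the resulting term $O(|u_1|\theta\tau^2)$ can be absorbed, and we obtain

$$|u_1|(\tau^q+\theta)+\|u'\|=O(\Delta).$$

Since $|u_1\tau^p|=(|u_1|\tau^q)^{p/q}|u_1|^{1-p/q}$, it follows that

$$|u_{p+1}|=O\left(\Delta+\Delta^{p/q}\|u\|^{1-p/q}\right). \tag{3.2}$$

We now define the systems. In all three, $l=0$ and $\bar x=0$. The primal variable is $x=(y,u)\in\mathbf R\times\mathbf R^q$, with one more scalar component $v$ in case (c). Put

$$f_0(y,u)=y(1+u_{p+1})-\tfrac12\langle RVu,u\rangle,\qquad\tau=\mu_1-\mu_2 .$$

Subscripts on $\Psi$ and $\xi$ denote their components.

*Case (a).* Take

$$f=f_0,\qquad G_{1,2}=-y\pm\tfrac12\langle Ru,u\rangle,\qquad G_3=-y+\|u\|^2,\qquad\bar\mu=(\tfrac12,\tfrac12,0).$$

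Then $\Psi_u=(T(\tau)+2\mu_3I)u+ye^{p+1}$. In (R0), the first two constraints force the $y$-components of $\xi$ and $x$ to vanish, and the third then forces $\xi_u=0$. The critical cone is $\{y=0\}$. On it, the Hessian of the Lagrangian for the multiplier $(0,0,1)$ is the positive definite matrix $2I-RV$. Hence $\bar x$ is a strict local minimizer.

*Case (b).* Take

$$\Phi=(1+u_{p+1},-Vu),\qquad G_{1,2}=-y\pm\tfrac12\|u\|^2,\qquad\bar\mu=(\tfrac12,\tfrac12).$$

Then $\Psi_u=(\tau I-V)u=RT(\tau)u$. In (R0) we have $\xi_y=0$, and subtracting the two second-order relations gives $\xi_u=0$.

*Case (c).* Take

$$f=f_0+v\|u\|^2+\tfrac13v^3,\qquad G_{1,2}=-y\pm\tfrac12\langle Ru,u\rangle,\qquad\bar\mu=(\tfrac12,\tfrac12).$$

Then $\Psi_u=T(\tau)u+ye^{p+1}+2vu$ and $\Psi_v=\|u\|^2+v^2$. In (R1) we have $\xi_y=0$, and the $v$-component of the first displayed equation reads $\|\xi_u\|^2+\xi_v^2=0$. Thus (R1) holds.

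In every case all constraint gradients at $\bar x$ equal $(-1,0)$, so MFCQ holds. Furthermore, $\mathcal M$ is the unit simplex, and

$$\Psi_y=1+u_{p+1}-\sum_i\mu_i. \tag{3.3}$$

Put $\theta=2\mu_3$ in case (a), and $\theta=0$ otherwise. Let $\mu\in\mathcal M$ be near $\bar\mu$, and let $\xi\in Q(\mu)$. Then $\xi_y=0$ and $(T(\tau)+\theta I)\xi_u=0$. The only possibly nonzero component of $H(\mu)\xi$ is the $y$-component, which equals $(\xi_u)_{p+1}$. It vanishes by (3.2), and this proves (2.2).

Consider now a solution of (1.1) near $(\bar x,\bar\mu)$. The first two constraints are active, so $y=-(c_1+c_2)/2=O(\|\sigma\|)$. We also have $\|x\|^2=O(\|\sigma\|)$. This follows from $G_3\le c_3$ in case (a), from $G_1-G_2=c_1-c_2$ in case (b), and from the equation for $\Psi_v$ in case (c).

The equation for $\Psi_u$ then gives $\Delta=O(\|\sigma\|)$. By (3.2), $u_{p+1}=O(\|\sigma\|^\beta)$, because

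$$\frac pq+\frac12\left(1-\frac pq\right)=\beta .$$

Relations (3.3) and (1.2) now yield (3.1), and hence also (1.3).

Finally, for small $\tau>0$ take

$$y=0,\qquad u=\tau^qw(\tau),\qquad\mu_{1,2}=\tfrac12(1+\tau^{p+q}\pm\tau),$$

with $\mu_3=0$ in case (a) and $v=0$ in case (c). This point solves (1.1) with $a=\Psi(x,\mu)$ and $c=G(x)$. Here $\Psi_y=0$, $\|\Psi_u\|=\tau^{2q}$, and the remaining components of $\sigma$ are $O(\tau^{2q})$. Thus $\|\sigma\|\asymp\tau^{2q}$. On the other hand, $\sum_i\mu_i-1=\tau^{p+q}$, so

$$\operatorname{dist}(\mu,\mathcal M)\asymp\tau^{p+q}\asymp\|\sigma\|^\beta.$$

This completes the proof. ■

## References

[1] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer-Verlag, New York, 2000.

[2] J. Cimprič. A Real Nullstellensatz for free modules. *J. Algebra* 396 (2013), 143–150.

[3] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.

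[4] H. Gfrerer and D. Klatte. Lipschitz and Hölder stability of optimization problems and generalized equations. *Math. Program.* 158 (2016), 35–75.

[5] W.W. Hager and M.S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Program.* 85 (1999), 181–192.

[6] A.F. Izmailov. Solution sensitivity for Karush–Kuhn–Tucker systems with nonunique Lagrange multipliers. Preprint, January 10, 2008. Journal version: *Optimization* 59 (2010), 747–775.

[7] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Math. Program.* 142 (2013), 591–604.

[8] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov. Critical solutions of nonlinear equations: stability issues. *Math. Program.* 168 (2018), 475–507.

[9] G. Li, B.S. Mordukhovich, T.T.A. Nghia and T.S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. *Math. Program.* 168 (2018), 313–346.

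[10] J. Li and Q. Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587, 2026.

[11] B.S. Mordukhovich and M.E. Sarabi. Criticality of Lagrange multipliers in variational systems. *SIAM J. Optim.* 29 (2019), 1524–1557.

[12] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112 (1989), 189–193.

[13] M.J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38 (1990), 1006–1018.
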